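# Optimality of Generalized Turbo Signal Recovery Among Fixed-Degree Polynomials and Fixed-Depth Bounded-Norm Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider an i.i.d. signal observed through randomly selected rows of a deterministic unitary matrix with polynomially small entries, such as the discrete Fourier transform matrix, followed by a noisy quantizer. The prior is sub-Gaussian, and both the prior and the quantizer are symmetric under a quarter turn of the complex plane. We prove that, in the large-system limit, no polynomial of fixed degree in the measurements has a mean-square error below the limit of the state evolution of generalized turbo signal recovery. The same bound holds for neural networks of fixed depth with bounded spectral norms and Lipschitz activations, whatever their width. The coefficients and weights may depend arbitrarily on the sensing matrix, and the state evolution may have several fixed points. The turbo algorithm, run with its state-evolution variances, attains the bound when its denoisers are Lipschitz. This includes Bernoulli–Gaussian and QAM signals with a uniform quantizer.

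## I. Introduction

Bayesian compressed sensing seeks the estimate of a signal with the smallest mean-square error (MSE), given few measurements and a prior. The posterior mean is generally too expensive to compute, and approximate message passing (AMP) [1], [2] is the usual substitute for i.i.d. sensing matrices. For the partial discrete Fourier transform (DFT), Ma *et al.* [3] introduced a turbo algorithm. Liu *et al.* [4] extended it to quantized measurements under the name generalized turbo signal recovery (GTurbo-SR). They derived its state evolution (SE) heuristically and matched it with the replica equations. Recursions of this type have since been proved for rotationally invariant matrices [5]–[8]. Universality theorems cover many matrices with little or no randomness [9]–[11].

Agreement with the replica equations does not settle whether the algorithm can be improved. When the SE has several fixed points, GTurbo-SR stops at the worst one, which can lie far above the Bayes risk. Moreover, the DFT is a fixed, highly structured matrix, and a receiver can be designed or trained for it offline. Learned linear layers were observed in [12] to reproduce matched message passing, but such experiments cannot exclude a better design.

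Two kinds of optimality theorem are closest to this question. AMP is optimal among first-order methods for i.i.d. designs [13], [14] and for spiked matrices with rotationally invariant noise [15]. The linear steps of these methods are the data matrix or its spectral functions. Montanari and Wein [16] proved that AMP is also optimal among constant-degree polynomials for rank-one matrix estimation in Gaussian noise. All these results use the randomness of a dense matrix.

This study proves the corresponding statement for deterministic unitary matrices with polynomially small entries and random row selection. The competing estimator may depend on the matrix in any way. Under the tail, smoothness and symmetry assumptions of Section II, the limit $\mathcal E_\infty$ of the SE is the best asymptotic MSE of fixed-degree polynomials (Proposition 3). It is also a lower bound for fixed-depth, bounded-norm networks of any width (Proposition 4). We are not aware of an earlier result of either kind for orthogonal sensing matrices, even Haar-distributed ones.

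The main step shows that the polynomial which detects what the turbo iteration has missed can itself be approximated with finitely many products by the matrix. We combine cumulant bounds in the spirit of Schramm and Wein [17], graph sums as in [10], [11], random probing [18], and the orthogonalization idea of [14]. The passage to networks adapts the regularity decomposition of De and Servedio [19] to dependent measurements.

*Notations*—We write $\mathsf j=\sqrt{-1}$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the spectral norm. The letters $G,G'$ denote standard proper complex Gaussian variables. For random vectors, $\langle u,v\rangle_N=N^{-1}\mathsf E\{u^Hv\}$ and $\|u\|_N^2=\langle u,u\rangle_N$. The symbols $\mathsf E_0$ and $\mathsf{Var}_0$ are conditional on the matrix and the selected rows, and $\|f\|_q=(\mathsf E_0|f|^q)^{1/q}$ for scalar $f$. Constants $C$ do not depend on $N$, the matrix or the selected rows.

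## II. Problem Formulation

Let $F\in\mathbb C^{N\times N}$ be unitary, let $x$ have i.i.d. entries with law $\mathsf P_X$, and put $z=Fx$. Each row is selected independently with probability $\alpha\in(0,1]$. Let $S$ be the selected set and $s_i$ its indicator. Given $x$ and $S$, the outputs $\tilde y_i$, $i\in S$, are independent with laws $\mathsf P_{\rm out}(\cdot|z_i)$ on a finite alphabet $\mathcal Y$. For $i\notin S$ we set $\tilde y_i=*$. The MSE of an estimator $\hat x$ is $\|x-\hat x\|_N^2$.

We fix $\alpha$, $\mathsf P_X$ and $\mathsf P_{\rm out}$, let $N\to\infty$, and assume the following.

- **A1.** For some $\gamma>0$ and all large $N$, $\max_{i,n}|F_{in}|\le\mu\triangleq N^{-\gamma}$. We may take $\gamma\le1/4$.
- **A2.** $X\sim\mathsf P_X$ is sub-Gaussian, $v_x=\mathsf E|X|^2>0$, and $\mathsf jX$ has the same law as $X$. In particular, $\mathsf EX=\mathsf EX^2=0$.
- **A3.** Each $\mathsf P_{\rm out}(a|z)$ is positive and smooth in the real and imaginary parts of $z$, and each of its derivatives is bounded. For some permutation $\pi$ of $\mathcal Y$, $\mathsf P_{\rm out}(\pi a|\mathsf jz)=\mathsf P_{\rm out}(a|z)$.

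DFT, Hadamard and cosine matrices satisfy A1. The Bernoulli–Gaussian (BG) and square QAM priors satisfy A2. The $B$-bit uniform quantizer of [4], preceded by Gaussian noise of any variance $\sigma^2>0$, satisfies A3.

We compare GTurbo-SR with two classes of estimators. In both, all parameters may be arbitrary functions of $F$ and $S$.

An estimator has *degree at most $D$* if each coordinate is a sum of functions that each depend on at most $D$ outputs. This includes all Volterra receivers of order $D$, with arbitrary preprocessing of individual outputs. Let $\mathrm{MSE}_D(N)$ be the smallest MSE in this class.

A *$K$-network* starts from the one-hot encoding $u_0$ of $\tilde y$ and computes

$$u_l=\varphi_l(A_lu_{l-1}+b_l),\qquad l=1,\dots,K,\tag{1}$$

with output $u_K\in\mathbb R^{2N}\cong\mathbb C^N$. We require $\|A_l\|\le K$. The map $\varphi_l$ acts separately on disjoint blocks, and each block map is $K$-Lipschitz with at most $K$ inputs and $K$ outputs. The widths and biases are unrestricted.

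## III. Generalized Turbo Signal Recovery

Let $Z\sim\mathcal N_{\mathbb C}(0,v_x)$, and let $\tilde Y$ be the corresponding output, including the erasure $*$. Define the denoisers

$$g_x(h;\eta)=\mathsf E\{X\mid \eta X+\sqrt\eta\,G=h\},\qquad g_z(\tilde y,h;\lambda)=\mathsf E\{Z\mid \tilde Y=\tilde y,\ \lambda Z+\sqrt\lambda\,G=h\}.$$

Their MSEs $m_x(\eta)$ and $m_z(\lambda)$ are positive and continuous. Put

$$\Lambda_x(\eta)=\frac1{m_x(\eta)}-\eta-\frac1{v_x},\qquad \Lambda_z(\lambda)=\frac1{m_z(\lambda)}-\lambda-\frac1{v_x}.$$

The SE is

$$\eta^{t+1}=\Lambda_z(\lambda^t),\qquad \lambda^{t+1}=\Lambda_x(\eta^{t+1}),\qquad \eta^0=\lambda^0=0.\tag{2}$$

This is the recursion of [4, Proposition 1], with $1/v^t=1/v_x+\lambda^t$ and $m_z=v-\alpha v^2\vartheta$. (The sum printed there for $\vartheta$ needs a factor $1/2$ to give this posterior variance.)

With its variances taken from (2), GTurbo-SR starts from $h_z^0=0$ and iterates

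$$h_x^{t+1}=F^H\!\left(\frac{g_z(\tilde y,h_z^t;\lambda^t)}{m_z(\lambda^t)}-h_z^t\right),\qquad h_z^{t+1}=F\!\left(\frac{g_x(h_x^{t+1};\eta^{t+1})}{m_x(\eta^{t+1})}-h_x^{t+1}\right).\tag{3}$$

Here $h_x$ and $h_z$ are the extrinsic means divided by their variances. The estimate is $\hat x^t=g_x(h_x^t;\eta^t)$. A denoiser is Lipschitz in $h$ when the posterior variance is bounded. This holds for BG and bounded priors. It also holds for the noisy uniform quantizer, whose likelihood is log-concave.

Combining an estimate linearly with a new Gaussian observation of precision $\delta$ gives $1/m_x(\eta+\delta)\ge1/m_x(\eta)+\delta$, and likewise for $m_z$. Hence $\Lambda_x$ and $\Lambda_z$ are nonnegative and nondecreasing. The sequences in (2) are therefore nondecreasing, and we can define

$$\mathcal E_\infty=\lim_{t\to\infty}m_x(\eta^t).\tag{4}$$

Finally, let $\Theta_1,\Theta_2$ be diagonal with entries in $\{\pm1,\pm\mathsf j\}$. By A2 and A3, replacing $F$ by $\Theta_1F\Theta_2$ only relabels the individual signal entries and outputs. It changes neither $\mathrm{MSE}_D(N)$ nor the MSE of (3). In Sections IV–VI we may thus write $F=\Theta_1F_{\sf o}\Theta_2$, where $F_{\sf o}$ is the given matrix and the phases are independent and uniform. This is a device of the proof, and the measurement system is unchanged.

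## IV. Graph Expansion

A *seed* is an independent vector $\xi$ with i.i.d. $\mathcal N_{\mathbb C}(0,1)$ entries. A *diagram* is a finite bipartite multigraph with the following data, none of which depends on $N$.

- A row vertex has an index $i$ and a weight that is a function of $\tilde y_i$. Note that $s_i$ is such a function.
- A column vertex has an index $n$ and a weight that is a monomial in $x_n$, the $n$th entries of some seeds, and their conjugates.
- An edge carries either $F_{in}$ or $\bar F_{in}$.

Some vertices may be *pinned*, which means that their indices are prescribed. The value of the diagram is the product of all weights and edge factors, summed freely over the other indices.

### A. Replacing the channel by a polynomial

Let $\tilde{\mathsf P}(a|\cdot)$ be the orthogonal projection of $\mathsf P_{\rm out}(a|\cdot)$ in $L^2(\mathcal N_{\mathbb C}(0,v_x))$ onto the polynomials in $z,\bar z$ of degree at most $L$. It may be negative, but $\sum_a\tilde{\mathsf P}(a|z)=1$. Let $w$ be a monomial in $x,\bar x$ of degree at most $k$, and let $I$ be a set of at most $k$ rows. We show that

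$$\Big|\mathsf E_0\Big\{w\Big(\prod_{i\in I}\mathsf P_{\rm out}(a_i|z_i)-\prod_{i\in I}\tilde{\mathsf P}(a_i|z_i)\Big)\Big\}\Big|\le C_{k,L}\,N\mu^{(L+1)/3}.\tag{5}$$

For $t\in\mathbb C^I$, put $\phi(t)=\mathsf E_0\{we^{\mathsf j\,\mathrm{Re}(t^Hz_I)}\}$ and $\rho=\mu^{1/3}|t|$. We have $t^Hz_I=\sum_n\zeta_nx_n$, where $\sum_n|\zeta_n|^2=|t|^2$ and $|\zeta_n|\le\sqrt k\,\mu|t|$.

Suppose that $\rho\le1$, and consider $\psi(\theta)=\phi(\theta t)e^{v_x\theta^2|t|^2/4}$ on $[0,1]$. This function factors over $n$. At most $k$ factors belong to coordinates occurring in $w$, and their $p$th derivatives are $O(\rho^p)$. The remaining product is $\exp\sum_n\ell(\theta\zeta_n)$, where $\ell$ is smooth near zero and $\ell(\zeta)=O(|\zeta|^3)$ by A2. The $p$th derivative of its exponent is $O(\sum_n|\zeta_n|^{\max(p,3)})=O(\rho^p)$. Thus $\psi^{(p)}=O(\rho^p)$, and Taylor's theorem gives

$$\big|\phi(t)-Q(t)e^{-v_x|t|^2/4}\big|\le C\rho^{L+1}.\tag{6}$$

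Here $Q$ has degree at most $L$, and its homogeneous part of degree $p$ is $O(\rho^p)$. Since $\phi$ is bounded, (6) also holds for $\rho>1$.

The second term in (6) is the Fourier transform of a polynomial of degree at most $L$ times the product Gaussian density. The difference of products in (5) integrates to zero against this function. Now multiply that difference by a smooth cutoff at radius $N^\delta$. All moments of $z_i$ are bounded, so both its integrals change by less than any power of $N^{-1}$. For small $\delta$, the modulus of its Fourier transform has integral $O(N)$ against $|t|^{L+1}$. Fourier inversion and (6) then give (5).

### B. Moments and cumulants

A product of diagrams is a sum of $N^{O(1)}$ terms of the kind covered by (5), with an exponent that does not depend on $L$. By choosing $L$ large, we may compute its moments and cumulants with the signed channel $\tilde{\mathsf P}$, up to any prescribed power of $N^{-1}$. The moment–cumulant formula is algebraic, so it remains valid for this channel. We take the expectation in three steps.

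1. Given $x$, different rows are independent. The moment–cumulant formula gives a sum over partitions of the row vertices. Each block is merged into one vertex, whose weight is the joint cumulant of the weights in the block. This is a polynomial in $s_i,z_i,\bar z_i$.
2. Substituting $z_i=\sum_nF_{in}x_n$ attaches new column vertices.
3. The same formula, applied to the independent column variables, merges column vertices and replaces their weights by constants.

Merging two pinned vertices produces a Kronecker delta. Every resulting term, including its coefficient, factors over connected components. By uniqueness in the moment–cumulant formula, the joint cumulant of connected diagrams is the sum of the connected terms.

### C. Evaluation of connected diagrams

Consider a connected term with no pinned vertex, and average it over $S,\Theta_1,\Theta_2$ by the same formula. A joint cumulant of the resulting vertex weights vanishes unless the total exponent of the phase is divisible by four. We obtain a fixed linear combination of connected, unweighted diagrams in $F_{\sf o}$ that are *balanced*: at every vertex, the numbers of plain and conjugated edges agree modulo four. In particular, all degrees and all edge cuts are even.

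A vertex of degree two has one edge of each type. By unitarity, it can be deleted and its neighbors merged. This preserves the value, connectedness and balance. If repeated deletion ends at a single vertex, the value is $N$. Otherwise we reach a diagram with all degrees at least four, and we claim that its value is at most $\mu N$ in modulus. We use two known facts.

- For a connected multigraph without bridges, with an $N\times N$ matrix $M_e$ on each edge, the sum over all indices is at most $N\prod_e\|M_e\|$ in modulus [20].
- A multigraph has two edge-disjoint spanning trees if every partition of its vertices into $p$ parts has at least $2(p-1)$ crossing edges [21].

Choose a minimal nonempty vertex set $V$ with at most two outgoing edges. It has at least two vertices, and each nonempty proper subset has at least four outgoing edges. A partition of $V$ into $p\ge2$ parts thus has at least $2p-1$ crossing edges. Consequently, $V$ contains two edge-disjoint spanning trees and one further edge.

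Bound that edge by $\mu$ and all other non-tree edges inside $V$ by one. Then apply the Cauchy–Schwarz inequality to the two trees. With one index fixed, the squared moduli along a tree sum to one. If $V$ is the whole vertex set, this proves the claim.

Otherwise exactly two edges leave $V$. Root one tree at each of their endpoints in $V$. The same estimate shows that the sum over $V$, viewed as a matrix in these two indices, has spectral norm at most $\mu$. Replace $V$ and the two edges by a single edge, whose norm is then at most $\mu$. The new graph is connected with even degrees, so it has no bridge, and the first fact proves the claim.

A Haar unitary matrix violates A1 with probability smaller than any power of $N^{-1}$, so the evaluation applies to it as well. We have established the following.

**Proposition 1.** *Assume A1–A3.*

*(a) Fix finitely many connected diagrams and $r>0$. Up to a uniform error $O(N^{-r})$, their joint moment under $\mathsf E_0$ is a fixed linear combination of diagrams whose only weights are powers of $s_i$. These arise from the given diagrams by attaching and merging vertices. The same holds for their joint cumulant, with connected diagrams only.*

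*(b) For a connected diagram with no pinned vertex, $N^{-1}$ times the expected value converges. The limit is the same as for a Haar unitary matrix.*

## V. State Evolution

A *program* is a fixed finite sequence of vectors, each lying on the row side or the column side. Each vector is one of the following:

- a seed, on the column side;
- an entrywise function of $\tilde y$, on the row side;
- an entrywise polynomial in earlier vectors on the same side and their conjugates;
- $F$ times an earlier column-side vector, or $F^H$ times an earlier row-side vector.

The output is a column-side vector. Program vectors are exactly the linear combinations of tree diagrams with one pinned vertex and no $x$ in their weights. By Proposition 1(b), their expected empirical moments, jointly with $x$ or $z$, converge. We may compute the limits for Haar $F$.

Suppose that the products formed so far, including $z=Fx$, are $Fa_l=b_l$. Given all vectors computed so far, $F$ is Haar distributed subject to these constraints [5], [6]. It maps the component of a new input orthogonal to the $a_l$ to a uniformly random vector of the same length orthogonal to the $b_l$. When the limiting Gram matrix is nonsingular, this vector is a rescaled Gaussian vector plus a combination of the $b_l$ with vanishing coefficients.

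By induction and the law of large numbers, the empirical moments converge in probability to those of scalar variables obeying the following rule. If an input has the orthogonal decomposition $\sum_lc_lA_l+A^\perp$, its image is

$$\sum_lc_lB_l+(\mathsf E|A^\perp|^2)^{1/2}G,\tag{7}$$

where $G$ is independent of all earlier variables on that side. The rule for $F^H$ is symmetric. Bounded higher moments give convergence of the expectations too.

We may orthonormalize the inputs of the program using their limiting inner products. A product whose input then has limit zero can be dropped, because all moments are bounded. After $k$ products, we thus have orthonormal column-side variables $A_1,\dots,A_k$ and their images $B_1,\dots,B_k$. The pair $(X,Z)$ is one more constraint in (7), but it is not available to the program.

Let $\hat X_k$ and $\hat Z_k$ be the projections of $X$ and $Z$ on these two families. They have the same coefficients and the same error $e_k=\mathsf E|X-\hat X_k|^2$, with $e_0=v_x$. Suppose that the next product is by $F$, and put $c=\mathsf E\{\bar A_{k+1}X\}$. Then $e_{k+1}=e_k-|c|^2$, and (7) gives

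$$B_{k+1}=\frac{\bar c}{e_k}(Z-\hat Z_k)+\sqrt{\frac{e_{k+1}}{e_k}}\,G.$$

With $\delta=1/e_{k+1}-1/e_k$, it follows that

$$\frac{\hat Z_{k+1}}{e_{k+1}}-\frac{\hat Z_k}{e_k}=\delta Z+\sqrt\delta\,G'.\tag{8}$$

If $c\ne0$, then $B_{k+1}$ and (8) determine each other given the earlier variables. If $c=0$, then $B_{k+1}$ is independent noise. A product by $F$ therefore supplies exactly one independent Gaussian observation of $Z$, of precision $\delta$. A product by $F^H$ does the same for $X$.

Let $H_z$ and $H_x$ be the sums of these observations on the two sides, and let $\lambda_k$ and $\eta_k$ be their total precisions. Among the available variables, $H_x$ is sufficient for $X$, and $(\tilde Y,H_z)$ is sufficient for $Z$. Summing the increments gives

$$\eta_k+\lambda_k=\frac1{e_k}-\frac1{v_x},\tag{9}$$

and, for the corresponding program vectors,

$$h_z=F(\hat x_k/e_k-h_x),\qquad h_x=F^H(\hat z_k/e_k-h_z).\tag{10}$$

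For a product by $F$, the projection $\hat X_{k+1}$ is a function of variables already available. Hence $e_{k+1}\ge m_x(\eta_k)>0$, and (9) gives $\lambda_{k+1}\le\Lambda_x(\eta_k)$. For a product by $F^H$, we similarly obtain $e_{k+1}\ge m_z(\lambda_k)>0$ and $\eta_{k+1}\le\Lambda_z(\lambda_k)$. Positivity of $e_{k+1}$ also supplies the nonsingularity needed in the induction. By monotonicity, $\eta_k\le\eta^k$ and $\lambda_k\le\lambda^k$. The output therefore has limiting MSE at least $m_x(\eta^k)\ge\mathcal E_\infty$.

Conversely, take as inputs, alternately, polynomial approximations to $\mathsf E\{Z|\tilde Y,H_z\}$ and $\mathsf E\{X|H_x\}$ with $L^2$ error at most $\epsilon$. They exist because $H_z$ and $H_x$ are sub-Gaussian. Each $e_{k+1}$ is then within $\epsilon^2$ of the lower bound just used. By (9) and continuity, the precisions after $t$ rounds tend to $(\eta^t,\lambda^t)$ as $\epsilon\to0$.

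Suppose finally that the denoisers in (3) are Lipschitz. At the corresponding step of this program, both $\hat X_k$ and $g_x(H_x;\eta^t)$ have error tending to the minimum as $\epsilon\to0$. Thus both approach the conditional mean in $L^2$, and so does the input polynomial. The same holds on the row side. These estimates transfer to every matrix satisfying A1, since the laws of $H_x$ and $(\tilde Y,H_z)$ are determined by their moments. By (10), the program satisfies (3) up to errors that vanish in $\|\cdot\|_N$ as $N\to\infty$ and then $\epsilon\to0$. Unitarity and the Lipschitz property show that its vectors approach the iterates of (3). This yields the next proposition.

**Proposition 2.** *Assume A1–A3.*

*(a) Every program has limiting MSE at least $\mathcal E_\infty$.*

*(b) Programs without seeds have limiting MSE arbitrarily close to $\mathcal E_\infty$.*

*(c) If the denoisers in (3) are Lipschitz, then $\|x-\hat x^t\|_N^2\to m_x(\eta^t)$ for every fixed $t\ge1$.*

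## VI. Polynomial Estimators

An estimator of degree $D$ can have on the order of $N^{D+1}$ unrelated coefficients, so it need not resemble a program. We first control these coefficients.

### A. Size of the coefficients

Fix any unitary $F$, any $S$, and a reference symbol $a_0\in\mathcal Y$. For $i\in S$ and $a\ne a_0$, put $\Phi_{(i,a)}=1\{\tilde y_i=a\}$. A *pattern* $T$ is a set of such pairs with distinct rows. Every function $f$ of degree at most $D$ is a unique linear combination of the monomials $\Phi^T=\prod_{\tau\in T}\Phi_\tau$ with $|T|\le D$. Let $\partial_T$ be the formal derivative, and define

$$c_T(f)=\mathsf E_0\{\partial_Tf\},\qquad \Gamma(f)=\sum_{T\ne\emptyset}|\partial_Tf|^2.$$

Let $W_T$ be the Wick polynomial, that is, the coefficient of $\prod_{\tau\in T}\theta_\tau$ in $e^{\theta\cdot\Phi}/\mathsf E_0e^{\theta\cdot\Phi}$. The generating function shows that $c_{T'}(W_T)=1\{T=T'\}$. It also gives

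$$f=\sum_Tc_T(f)W_T,\qquad \mathsf E_0\{uW_T\}=\mathrm{cum}_0\big(u,(\Phi_\tau)_{\tau\in T}\big),\tag{11}$$

where $\mathrm{cum}_0$ is the joint cumulant under $\mathsf E_0$. In this subsection, constants depend only on $D$, $\mathsf P_X$ and $\mathsf P_{\rm out}$. We first prove

$$\mathsf{Var}_0f\le C\,\mathsf E_0\Gamma(f).\tag{12}$$

Given $x$, the outputs are independent, and changing $\tilde y_i$ changes $f$ by at most $\sum_a|\partial_{(i,a)}f|$. The Efron–Stein inequality therefore bounds the mean conditional variance by $C\,\mathsf E_0\Gamma(f)$.

The conditional mean is $f(p)$, where $p_{(i,a)}=\mathsf P_{\rm out}(a|z_i)$. Adding $\delta_n$ to $x_n$ adds to $p$ the $n$th column $M_n$ of the matrix

$$M_{(i,a),n}=\mathsf P_{\rm out}(a|z_i+F_{in}\delta_n)-\mathsf P_{\rm out}(a|z_i).$$

For each $a$, the first-order Taylor terms are rows of $F$ or $\bar F$ multiplied on both sides by diagonal matrices. The remainder is at most $C|F_{in}|^2|\delta_n|^2$, and the matrix $(|F_{in}|^2)$ is doubly stochastic. Hence $\|M\|\le C(1+\max_n|\delta_n|)^2$. Moreover,

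$$f(p+M_n)-f(p)=\sum_{T\ne\emptyset}\partial_Tf(p)\prod_{\tau\in T}M_{\tau n}.$$

For $|T|=k$, the products on the right form a submatrix of $M^{\otimes k}$. By Jensen's inequality, it follows that

$$\sum_n|f(p+M_n)-f(p)|^2\le C\big(1+\max_n|\delta_n|\big)^{4D}\,\mathsf E_0\{\Gamma(f)|x\}.\tag{13}$$

In the Efron–Stein sum for $f(p)$, we may use the same independent copy $X'$ to replace each $x_n$. By exchangeability, we may also restrict the $n$th term to $|x_n|\le|X'|$, at the cost of a factor two. Apply (13) with $\delta_n=(X'-x_n)1\{|x_n|\le|X'|\}$. Then $\max_n|\delta_n|\le2|X'|$, and $X'$ is independent of $x$. This proves (12).

We now deduce

$$C^{-1}\sum_T|c_T(f)|^2\le\|f\|_2^2\le C\sum_T|c_T(f)|^2.\tag{14}$$

The upper bound follows from (12) by induction on the degree, because the coefficients of $\partial_Tf$ are among those of $f$.

For the lower bound, condition on $x$ and use the orthogonal Hoeffding decomposition in the independent outputs. The component on a set $I$ of $D$ rows is $\sum_Tc_T(f)\prod_{\tau\in T}(\Phi_\tau-p_\tau)$, summed over the patterns with row set $I$. By Markov's inequality, $|z_i|^2\le2Dv_x$ for all $i\in I$ with probability at least $1/2$. On this event, A3 bounds the conditional covariance of $(\Phi_{(i,a)})_a$ below by a positive multiple of the identity. Summing over $I$ gives

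$$\sum_{|T|=D}|c_T(f)|^2\le C\|f\|_2^2.$$

Now subtract $\sum_{|T|=D}c_T(f)W_T$ from $f$. The remainder has smaller degree and the same lower coefficients. By the upper bound, its norm is at most $C\|f\|_2$. Induction completes the proof of (14).

### B. The residual of a nearly optimal program

Fix $\epsilon\in(0,1)$. By Proposition 2(b), there is a program output $\hat m$ without seeds whose limiting MSE is at most $\mathcal E_\infty+\epsilon^2$. Put $r=x-\hat m$. For any program output $q$ and any $\theta\in\mathbb C$, the vector $\hat m+\theta q$ is again a program output. Minimizing its error over $\theta$ and using Proposition 2(a), we obtain

$$|\langle r,q\rangle_N|\le\epsilon\|q\|_N+o(1).\tag{15}$$

We next extend (15) from trees to all connected graphs. Call $q$ *graphical* if $q_n$ is a fixed linear combination of connected diagrams with one pinned column vertex $n$, whose weights depend only on $\tilde y$.

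Choose a spanning tree in each diagram. Replace every other edge $F_{in'}$ by $(F\xi)_i\bar\xi_{n'}$, with a new seed for each edge, and treat conjugated edges in the same way. Each diagram becomes a tree, so we obtain a program output $q'$. Its expectation over the seeds is $q$. The average of $k$ copies with independent seeds is a program output within $\|q'\|_N/\sqrt k$ of $q$, and $\|q'\|_N$ is bounded. Letting $N\to\infty$ and then $k\to\infty$ proves (15) for every graphical $q$.

We apply this to the vector

$$q_n=\sum_{|T|\le D}\kappa_{n,T}W_T,\qquad \kappa_{n,T}=\mathsf E_0\{r_nW_T\}.\tag{16}$$

By (11) and Proposition 1(a), $\kappa_{n,T}$ is, up to $O(N^{-r'})$ for any $r'$, a combination of *connected* diagrams pinned at $n$ and at the rows of $T$. The polynomial $W_T$ is a fixed combination of monomials $\Phi^{T'}$ multiplied by products of moments $\mathsf E_0\Phi^{T''}$, with $T',T''\subset T$. In the expansion of these moments, every component contains a row of $T$. Thus every diagram in the product $\kappa_{n,T}W_T$ is connected.

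The sum over distinct selected rows is converted to free sums by inserting weights $s_i$ and using inclusion–exclusion, which only merges vertices. The total error is $N^{O(1)-r'}$, with an exponent $O(1)$ independent of $r'$. Hence (16) is within $o(1)$ in $\|\cdot\|_N$ of a graphical vector, and it satisfies (15).

Put $\kappa^2=N^{-1}\mathsf E\sum_{n,|T|\le D}|\kappa_{n,T}|^2$. By (16), $\langle r,q\rangle_N=\kappa^2$. By (14), $\|q\|_N\le C\kappa$. Inequality (15) now gives

$$\limsup_{N\to\infty}\kappa\le C\epsilon,\tag{17}$$

where $C$ does not depend on $\hat m$ or $\epsilon$.

Let $f$ be the best estimator of degree at most $D$. It is an orthogonal projection, so $\|f\|_N^2\le v_x$. By (11), the Cauchy–Schwarz inequality and the lower bound in (14), we have $|\langle r,f\rangle_N|\le C\kappa$. Also $|\langle r,\hat m\rangle_N|\le C\epsilon+o(1)$ by (15). Therefore

$$\|x-f\|_N^2\ge\|r\|_N^2+2\,\mathrm{Re}\langle r,\hat m-f\rangle_N\ge\mathcal E_\infty-C\epsilon-o(1).$$

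Here $\epsilon$ is arbitrary. In the other direction, every program without seeds has bounded degree. We arrive at our first main result.

**Proposition 3.** *Assume A1–A3. For every fixed $D$,*

$$\liminf_{N\to\infty}\mathrm{MSE}_D(N)\ge\mathcal E_\infty.$$

*Moreover, $\lim_{D\to\infty}\limsup_{N\to\infty}\mathrm{MSE}_D(N)=\mathcal E_\infty$.*

## VII. Neural Networks

We now approximate a network by a polynomial whose degree does not depend on the width. It is not enough to approximate each activation by a polynomial in its argument, because a polynomial argument can have a law that is not determined by its moments. We first suppose that $\mathsf P_X$ has bounded support. All polynomials in this section are real.

### A. Two inequalities

For a function $f$ of independent variables, let $V$ be the sum of the conditional mean squared changes caused by resampling each variable. The moment inequality of [22] states that $\|f-\mathsf Ef\|_q\le C\sqrt q\,\|V^{1/2}\|_q$ for $q\ge2$. Apply it to the outputs given $x$, and then to $x$ using (13). Since the prior is bounded, we obtain

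$$\|f-\mathsf E_0f\|_q\le C\sqrt q\,\|\Gamma(f)^{1/2}\|_q,\tag{18}$$

where $C$ depends on the degree but not on $q$.

Next, let $u,v$ be vectors of polynomials of bounded degree, of any common length. We claim that

$$\mathsf{Var}_0(u\cdot v)\le C\sum_{(R,R')\ne(\emptyset,\emptyset)}\big|\mathsf E_0\{\partial_Ru\cdot\partial_{R'}v\}\big|^2.\tag{19}$$

At one row, the product rule reads

$$\partial_a(u\cdot v)=\partial_au\cdot v^0+u^0\cdot\partial_av+\partial_au\cdot\partial_av,\qquad u^0=u-\sum_b\Phi_b\partial_bu,$$

and similarly for $v^0$. Hence $|\partial_T(u\cdot v)|\le C\sum|\partial_Ru\cdot\partial_{R'}v|$, summed over the patterns $R,R'$ whose row sets have the row set of $T$ as their union. Insert this in (12), split each second moment into a squared mean and a variance, and use induction on the sum of the two degrees. This proves (19).

For scalars, (14) and (19) give $\|fg\|_2\le C\|f\|_2\|g\|_2$. A bound on the degree and the $L^2$ norm therefore bounds every moment.

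### B. Lipschitz functions of polynomials

We show that for all $D,K,\epsilon$ there is a $D'$ with the following property, uniformly in $N$, $F$ and $S$. If $f_1,\dots,f_K$ have degree at most $D$ and $\varphi:\mathbb R^K\to\mathbb R$ is $1$-Lipschitz, then some $g$ of degree at most $D'$ satisfies

$$\|\varphi(f_1,\dots,f_K)-g\|_2^2\le\epsilon^2\sum_l\mathsf{Var}_0f_l.\tag{20}$$

Suppose not, and take a sequence of counterexamples for $D'=1,2,\dots$. After translation and scaling, the $f_l$ are centered, their variances sum to one, and $\varphi(0)=0$. All limits in this subsection are along a free ultrafilter on the sequence. The maps $\varphi$ converge locally uniformly and fourth moments are bounded, so we may replace them by their limit.

Let $\mathcal P$ be the algebra of sequences of polynomials with bounded degree and bounded $L^2$ norm. Call $g\in\mathcal P$ *light* if $\lim\|g\|_q=O(\sqrt q)$ as $q\to\infty$. Let $\mathcal T$ be the closure, under $\lim\|\cdot\|_2$, of the polynomials in finitely many light elements.

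The limiting joint law of finitely many light elements is sub-Gaussian, so polynomials are dense in its $L^2$ space. It follows that $\mathcal T$ is closed under Lipschitz functions of finitely many elements. By truncation, it also contains the product of any two elements of $\mathcal T\cap\mathcal P$. It suffices to prove $\mathcal P\subset\mathcal T$, since then $\varphi(f_1,\dots,f_K)\in\mathcal T$, which contradicts the choice of the sequence.

We use induction on the degree $d$. For $d\le1$, $\Gamma$ is a bounded constant, and (18) shows that the element is light.

Let $d\ge2$ and let $f\in\mathcal P$ have degree at most $d$. Bounded sequences of top coefficient arrays $(c_T)_{|T|=d}$, modulo null sequences, form a Hilbert space under the limiting $\ell^2$ inner product. Let $\mathcal V$ be the closed span of the top arrays of products of two elements of $\mathcal P$ whose positive degrees sum to $d$. Decompose the top array of $f$ as $c'+c''$, with $c'\in\mathcal V$ and $c''\perp\mathcal V$, and put

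$$g=\sum_{|T|=d}c''_TW_T.$$

By (14), $f-g$ is a limit of sums of such products and elements of lower degree. The induction hypothesis gives $f-g\in\mathcal T$. It remains to show that $g$ is light.

For $1\le k<d$, consider the matrix $(c''_{R\cup R'})_{|R|=k,\,|R'|=d-k}$, with zero entries where the row sets overlap. By (14), every bounded array is the top array of an element of $\mathcal P$. Testing $c''\perp\mathcal V$ on the leading singular vectors therefore shows that the largest spectral norm $\beta$ of these matrices tends to zero.

For any unit vector $w$ indexed by nonempty patterns, (14) gives

$$\sum_{T\ne\emptyset}\Big\|\sum_Rw_R\,\partial_R\partial_Tg\Big\|_2^2\le C\beta^2.$$

Take $u=(\partial_Tg)_{T\ne\emptyset}$, so that $u\cdot u=\Gamma(g)$. By duality, for each $R'$,

$$\sum_{R\ne\emptyset}\big|\mathsf E_0\{\partial_Ru\cdot\partial_{R'}u\}\big|^2\le C\beta^2\,\mathsf E_0|\partial_{R'}u|^2.$$

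The sum over $R'$ of the last expectation is bounded, again by (14). Thus (19) yields $\mathsf{Var}_0\Gamma(g)\le C\beta^2\to0$. All moments of $\Gamma(g)$ are bounded, so $\lim\|\Gamma(g)^{1/2}\|_q$ is a constant independent of $q$. By (18), $g$ is light. This proves (20).

### C. Approximation of the network

The coordinates of $u_0$ have total variance at most $N$. Each layer is $K^2$-Lipschitz, so the coordinates of $u_l$ have total variance at most $K^{4l}N$, whatever the width.

Suppose that a vector $g$ of bounded-degree polynomials satisfies $\mathsf E_0|u_{l-1}-g|^2\le\epsilon N$, with $\epsilon\le1$. Then $A_lg+b_l$ has the same degree and total variance $O(N)$. Apply (20) to each output of each block of $\varphi_l$. The squared errors sum to an arbitrarily small multiple of $N$. By induction over the layers, every $K$-network is within $\epsilon$ in $\|\cdot\|_N$ of an estimator whose degree depends only on $K$, $\epsilon$, $\mathsf P_X$ and $\mathsf P_{\rm out}$. Proposition 3 then bounds its limiting MSE below by $\mathcal E_\infty$.

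We finally remove the boundedness of the prior. We may assume $\mathcal E_\infty>0$, so that $\eta^\infty=\lim_t\eta^t$ is finite. If $\mathsf P_X$ is Gaussian, then $z$ has i.i.d. entries, $\mathcal E_\infty=m_z(0)$ is the Bayes risk, and there is nothing to prove.

Otherwise there are bounded priors $\mathsf P'_X$ satisfying A2, with variance $v_x$ and arbitrarily close to $\mathsf P_X$ in quadratic Wasserstein distance, such that

$$m'_x(\eta^\infty)\ge m_x(\eta^\infty).\tag{21}$$

For $\eta^\infty=0$ this is immediate. For $\eta^\infty>0$, mix $\mathsf P_X$ with a small amount of $\mathcal N_{\mathbb C}(0,v_x)$. The minimum MSE is concave in the prior and is maximized only by the Gaussian law, so (21) becomes strict. It then survives a sufficiently distant radial truncation and rescaling.

The function $\Lambda_z$ is the same for both priors. By (21) and monotonicity, the SE of $\mathsf P'_X$ never exceeds $\eta^\infty$, and hence $\mathcal E'_\infty\ge\mathcal E_\infty$. Couple the two signals so that $\|x-x'\|_N\le\epsilon$. By unitarity and A3, the outputs can be coupled to differ in an expected fraction $O(\epsilon)$ of the rows. A $K$-network is $K^{2K}$-Lipschitz, so its two root mean-square errors differ by $O(\sqrt\epsilon)$. Letting $\epsilon\to0$ gives the lower bound for $\mathsf P_X$.

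With Lipschitz denoisers, any fixed number of iterations of (3) is itself a $K$-network for some $K$. Together with Proposition 2(c), this gives our second main result.

**Proposition 4.** *Assume A1–A3. For every fixed $K$, every sequence of $K$-networks $\hat x$, with arbitrary widths and arbitrary dependence on $F$ and $S$, satisfies*

$$\liminf_{N\to\infty}\|x-\hat x\|_N^2\ge\mathcal E_\infty.$$

*If the denoisers are Lipschitz, the GTurbo-SR iteration (3) attains this bound as $N\to\infty$ and then $t\to\infty$.*

## VIII. Example

We illustrate that Propositions 3 and 4 do not follow from a lack of information in the measurements. Take QPSK with $v_x=1$. Then $m_x(1)=1-\mathsf E\tanh(1+U)\approx0.45$, where $U$ is a standard real Gaussian variable.

For every quantizer, the unselected rows give $m_z(\lambda)\ge(1-\alpha)/(1+\lambda)$. If $\alpha\le m_x(1)$, it follows that

$$\Lambda_z(\Lambda_x(1))\le\frac{\alpha}{1-\alpha}\cdot\frac{1-m_x(1)}{m_x(1)}\le1.$$

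Hence $\eta^t\le1$ for all $t$. At $\alpha=0.4$, for instance, all the estimators above have asymptotic MSE at least $m_x(1)$, at every fixed resolution and positive noise level. This holds for every matrix satisfying A1, including the DFT and typical Haar matrices.

For Haar matrices, however, exhaustive search succeeds. Given $\delta>0$, choose the noise and the quantizer so that $\mathsf E|\tilde y_S-z_S|^2\le\delta^2N$. With probability at least $1-\delta$, the least-squares QPSK vector $\hat x$ satisfies $|(F(x-\hat x))_S|^2\le4\delta N$. For a fixed difference $d$, the ratio $|(Fd)_S|^2/|d|^2$ has a beta distribution, and it is at most $4\sqrt\delta$ with probability at most $2^N(4\sqrt\delta)^{|S|}$. For small $\delta$, a union bound over the $4^N$ candidates excludes $|d|^2\ge\sqrt\delta N$. The asymptotic Bayes risk is therefore $O(\sqrt\delta)$, which is arbitrarily small.

## IX. Conclusion

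Under A1–A3, the SE of GTurbo-SR gives the best asymptotic MSE of fixed-degree polynomials. It also bounds the MSE of fixed-depth, bounded-norm networks, and GTurbo-SR attains this bound when its denoisers are Lipschitz. These assumptions include the noisy quantized partial DFT model of [4] with independently selected rows. Within the two classes, neither the algebraic structure of the matrix nor unlimited offline training improves on the turbo algorithm.

The degree, depth and norm bounds are fixed as $N\to\infty$, so the results are not lower bounds for all polynomial-time algorithms. They do not determine the Bayes risk of the DFT, and they do not cover noiseless quantizers.
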